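# Stochastic Task Networks

Claude

*Autonomous unpublished manuscript*

## How Many Scenarios Does Stability Take?

**Abstract.** Mountakis, Klos and Witteveen compute planned release-times for a stochastic task network so that, in each of $m$ sampled scenarios, every task starts within $w$ time-units of its release-time. They leave open how stability outside the sample depends on $m$. We study the worst-case sample size at which, with confidence $1-\beta$, each task is late with probability at most $\varepsilon$. Consider $n$ tasks, depth $h$, durations in $\{0,\dots,U\}$ and $\varepsilon,\beta\le 1/4$. If durations may be dependent, this size is $\Theta(h\log(n/\beta)/\varepsilon)$, provided $h\le n^{1/20}$ and $\beta\ge 2^{-n^{1/3}}$. If they are independent, it is $\Theta(\log(nU/\beta)/\varepsilon)$, provided $U\le 2^h$. We also show that limited independence is not enough. We construct networks whose random durations are fair coins, any $\Omega(\log n/\log\log n)$ of them independent, on which the method needs $\Omega(n/\log^2 n)$ scenarios for fixed $\varepsilon$ and $\beta$. On the same networks with fully independent coins, $O(\log n)$ scenarios suffice.

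**Keywords:** Activity network · Stochastic scheduling · Scenario approach · Sample complexity

## 1 Introduction

In a *stochastic task network*, tasks with random durations are partially ordered by precedence constraints. The model goes back to PERT [8]. When crews or equipment must be booked in advance, each task also needs a date that can be relied on. Mountakis, Klos and Witteveen [9] provide one in the form of a *planned release-time*, before which the task may not start. Given $m$ sampled scenarios and a tolerance $w$, they find the earliest release-times such that no task is *late* in the sample, i.e. starts more than $w$ after its release-time. Their dynamic program takes time $O(nm\delta)$ for $n$ tasks and maximum in-degree $\delta$. Its real cost therefore depends on how large $m$ must be for the plan to remain stable on new scenarios, which they leave open.

To see the difficulty, consider two rare disruptions $A$ and $B$, and two parallel chains leading to a final task $z$. The first chain has a task exposed to $A$ followed by a task exposed to $B$. The second has the opposite order. A task takes one day if its disruption occurs and no time otherwise, and $w=0$. Suppose the sample contains $A$ but never $B$. Then both $z$ and the second task of the first chain are released on day 1. Now $B$ alone makes $z$ late, although it would have done no harm without the intermediate release-time. The reliability of one date thus depends on how all earlier dates were fitted to the same sample. This leads to our question:

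> How many scenarios are needed before each task is late with probability at most $\varepsilon$, with confidence $1-\beta$?

The theory of scenario programs [4,5] shows that $O((n+\log(1/\beta))/\varepsilon)$ scenarios suffice, even to bound the probability that *some* task is late. To our knowledge, no better worst-case bound was known for individual tasks under this method. Schildbach et al. [13] bound the risk of an individual constraint by its support rank, but the constraint of a task involves all its ancestors. Kariotoglou et al. [7] study recursive scenario programs, the setting closest to ours. They either pay the sum of the stage dimensions or draw fresh scenarios at each stage. Calafiore [3] gives sharp bounds in terms of a subsample that determines the set of accepted scenarios, which here can also have size linear in $n$.

We prove three results, all for $\varepsilon,\beta\le1/4$ and large $n$.

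- With dependent durations and depth $h$, the worst-case sample size is $\Theta(h\log(n/\beta)/\varepsilon)$ for $h\le n^{1/20}$ and $\beta\ge2^{-n^{1/3}}$ (Theorem 1). The lower bound needs only durations 0 and 1. Each release-time is determined by $h$ scenarios, so the classical theory suggests adding $h$ to the logarithm. The two must in fact be multiplied.
- For fixed $\varepsilon$, a single task can need $\Omega(n/\log^2n)$ scenarios although any $\Omega(\log n/\log\log n)$ durations are independent (Theorem 2). So the generic bound is nearly tight even for uncorrelated durations.
- With independent durations in $\{0,\dots,U\}$ and integer $w$, a sample of size $O(\log(nU/\beta)/\varepsilon)$ suffices on every network. This is tight in the worst case for $U\le2^h$ (Theorem 3).

These lower bounds concern the release-times of [9]. The term $\log(n/\beta)/\varepsilon$ is also necessary for every sample-based procedure whose release-times total at most twice those of the best fully robust plan (Lemma 6).

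**Organization.** Section 2 defines the problem and gives a general upper bound. Section 3 presents the constructions with dependent durations, and Sect. 4 treats independent durations. Section 5 concludes and lists open questions.

## 2 Problem Definition

Let $G(V,E)$ be a directed acyclic graph whose tasks $V=\{1,\dots,n\}$ are numbered in topological order. Write $i\prec j$ if $i\ne j$ and there is a path from $i$ to $j$. The *depth* of $G$ is the largest number of arcs on a path. A *scenario* is a vector $y\in\mathbb R_{\ge0}^n$ of durations, drawn from a distribution $\mu$. Let $L_{ij}(y)$ be the largest duration of a path from $i$ to $j$, not counting $j$ itself, with $L_{jj}=0$. Under release-times $t$, task $j$ starts at

$$s_j(t,y)=\max\Big\{t_j,\ \max_{(i,j)\in E}\big(s_i(t,y)+y_i\big)\Big\}=\max_{i\preceq j}\big(t_i+L_{ij}(y)\big). \tag{1}$$

Draw $d^1,\dots,d^m$ independently from $\mu$. The problem of [9] is to minimize $\sum_{j,p}s_j(t,d^p)$ subject to $t\ge0$ and $s_j(t,d^p)\le t_j+w$ for all $j,p$. By (1), these constraints have a least solution,

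$$t_j=\max\Big\{0,\ \max_{i\prec j,\ p\le m}\big(t_i+L_{ij}(d^p)-w\big)\Big\}. \tag{2}$$

It is optimal because start-times are monotone in $t$. It is the solution $t_j=\max_p s_j(t,d^p)-w$ of [9], truncated at zero as $t\ge0$ requires. For $w=0$ it is the only optimal solution. From now on, $t$ denotes (2).

**Risk and Sample Size.** The *risk* of task $j$ is

$$\rho_j=\mu\{y:\ s_j(t,y)>t_j+w\}.$$

It is a random variable, since $t$ depends on the sample. A sample size is *sufficient* for an instance $(G,\mu,w)$ if $\mathbb P[\max_j\rho_j>\varepsilon]\le\beta$.

Given positive integers $n$, $h<n$ and $U$, consider all instances with at most $n$ tasks, depth at most $h$, durations in $\{0,\dots,U\}$ and integer $w\ge0$. Let $m_{\rm dep}$ be the least sample size sufficient for all of them. Let $m_{\rm ind}$ be the least size sufficient for those with independent durations. Throughout, $0<\varepsilon,\beta\le1/4$, and constants in asymptotic notation are absolute. We often use that $1-e^{-2\varepsilon}>\varepsilon$.

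**Routes.** A *route* to $j$ is a path ending at $j$ whose tasks other than $j$ are cut into consecutive nonempty *segments*, each assigned a sampled scenario. Its *value* is the total duration of the segments, each in its own scenario, minus $w$ per segment. The route consisting of $j$ alone has value 0.

**Lemma 1.** *The release-time $t_j$ is the largest value of a route to $j$. It cannot decrease when scenarios are added, and some subsample of at most $h$ scenarios gives the same $t_j$. If $j$ is late in scenario $y$, then adding $y$ to the sample strictly increases $t_j$.*

*Proof.* By induction on $j$, the best route whose last segment starts at $i$ and uses $d^p$ has value $t_i+L_{ij}(d^p)-w$. With (2), this proves the first claim. Adding scenarios only adds routes, and a route has at most $h$ segments, which proves the second. If $j$ is late in $y$, then $t_i+L_{ij}(y)-w>t_j$ for some $i\prec j$. The left side is the value of a route once $y$ is added. ∎

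**A General Upper Bound.** The next lemma uses symmetrization in the style of [4,6].

**Lemma 2.** *For every instance of depth at most $h$, every task $j$ and every integer $k\ge1$,*
$$\mathbb P[\rho_j>\varepsilon]\le\Big(\frac{hk}{\varepsilon m}\Big)^k.$$

*Proof.* Draw $m+k$ scenarios. For a set $I$ of their indices, let $f(I)$ be the resulting value of $t_j$. Fix $C(I)\subseteq I$ with $|C(I)|\le h$ and $f(C(I))=f(I)$. Call a set $J$ of $k$ indices *bad* if $f(J^c\cup\{p\})>f(J^c)$ for every $p\in J$.

If $J$ is bad and $I\supsetneq J^c$, then $f(I)>f(J^c)$, so $C(I)$ meets $J$. We can therefore reach $J^c$ from the full index set in $k$ steps, each deleting an element of $C(I)$ from the current set $I$. Hence at most $h^k$ sets are bad.

Now $\mathbb E[\rho_j^k]$ is the probability that $j$ is late in each of $k$ fresh scenarios. By Lemma 1, their indices then form a bad set. By symmetry, $\mathbb E[\rho_j^k]\le h^k/\binom{m+k}{k}\le(hk/m)^k$. Markov's inequality completes the proof. ∎

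## 3 Lower Bounds for Dependent Durations

Both constructions in this section extend the introductory example. The same disruptions appear on many paths in different orders, so that a disruption missing from the sample comes last on some path.

**An Auxiliary Random Graph.** Let $W=4h^2$. The graph $H$ has layers $0,\dots,h$. Layer 0 is a single source, layer $h$ is a single sink, and every other layer has $W$ nodes. All arcs from one layer to the next are present, so there are at most $hW^2$ arcs. Each arc is *open* independently with probability $1/W$. A *crossing* is a source–sink path. An arc is *completing* if no crossing is open, but opening that arc would create an open crossing.

**Lemma 3.** *Some crossing is open with probability at most $1/W$. The expected number of completing arcs is at least $h/2$.*

*Proof.* There are $W^{h-1}$ crossings, each open with probability $W^{-h}$. This gives the first claim.

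Condition on a given crossing being open. Any other open crossing contains a detour that leaves it at some layer $i$ and first returns at some layer $j>i$, using none of its arcs. For given $i,j$ there are at most $W^{j-i-1}$ detours, each open with probability $W^{-(j-i)}$. So another crossing is open with probability at most $h^2/W=1/4$. It follows that exactly one crossing is open with probability at least $3/(4W)$.

We now use the exchange behind Russo's formula [12]. In a configuration with exactly one open crossing, closing any of its $h$ arcs makes that arc completing and multiplies the probability of the configuration by $W-1$. This operation is injective on pairs of a configuration and an arc. The expected number of completing arcs is thus at least $h(W-1)\cdot3/(4W)\ge h/2$. ∎

**The Resulting Network.** As in the tribes construction [1], we take many copies of $H$. With a small but controlled probability, none has an open crossing while many arcs are completing.

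**Lemma 4.** *Let $h,\lambda,m\ge1$ and $w\ge0$ be integers with $m\le\lambda h/(8\varepsilon)$. There is an instance with tolerance $w$, depth $h$, at most $2^{11}\lambda h^{12}$ tasks and durations in $\{0,hw+1\}$, in which some task $z$ satisfies*
$$\mathbb P[\rho_z>\varepsilon]\ge\frac{4^{-\lambda}}{64h^4}.$$

*Proof.* Take $N=\lambda W$ disjoint copies of $H$. For each arc $a$ of each copy, build a separate subnetwork $G_a$. It has one task for every arc that lies on a crossing through $a$. For each such crossing, list its arcs in order, move $a$ to the end, and join the tasks of consecutive entries by precedence constraints. All these crossings pass through both endpoints of $a$, so the maximal paths of $G_a$ are exactly these lists. The last task of every $G_a$ precedes one common task $z$ of duration 0. The depth is $h$, and there are at most $N(hW^2)^2+1\le2^{11}\lambda h^{12}$ tasks.

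Define $q$ by $1-(1-q)^m=1/W$, so that $q\ge1/(Wm)$. In a scenario, each arc is *disrupted* independently with probability $q$. All tasks representing a disrupted arc take time $\Gamma=hw+1$, and all others take time 0. Call an arc open if it is disrupted in some sampled scenario. Arcs are then open independently with probability $1/W$.

Let $F$ be the event that no copy has an open crossing, and let $X$ be the total number of completing arcs. By Lemma 3,
$$\mathbb P[F]\ge(1-1/W)^{\lambda W}\ge4^{-\lambda}.$$
The copies are independent, and a copy with an open crossing has no completing arcs. Hence $\mathbb E[X\mid F]\ge Nh/2$. Since $X\le NhW^2$,
$$\mathbb P[X\ge Nh/4\mid F]\ge\frac1{4W^2}=\frac1{64h^4}.$$

Suppose that $F$ holds and $X\ge Nh/4$. Every path to $z$ has at most $h-1$ tasks that are ever nonzero in the sample, so $t_z\le(h-1)\Gamma$. Let $a$ be completing. The last task of $G_a$ has a route with $h-1$ one-task segments of duration $\Gamma$, so its release-time is at least $(h-1)(\Gamma-w)$. If a new scenario disrupts $a$, then $z$ starts no earlier than
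$$(h-1)(\Gamma-w)+\Gamma=(h-1)\Gamma+w+1>t_z+w.$$
Therefore $\rho_z\ge1-e^{-qNh/4}\ge1-e^{-\lambda h/(4m)}\ge1-e^{-2\varepsilon}>\varepsilon$. ∎

**Theorem 1.** *If $n$ is sufficiently large, $h\le n^{1/20}$ and $\beta\ge2^{-n^{1/3}}$, then for every $U\ge1$,*
$$m_{\rm dep}=\Theta\Big(\frac{h\log(n/\beta)}{\varepsilon}\Big).$$

*Proof.* For the upper bound, take $k=\lceil\ln(n/\beta)\rceil$ and $m\ge ehk/\varepsilon$ in Lemma 2, and sum over the tasks. For the lower bound, use Lemma 4 with $w=0$, so that durations are 0 or 1.

If $\beta\ge1/n$, let $\lambda=\lfloor\frac1{20}\log_2n\rfloor$ and take $64h^44^\lambda$ disjoint, independent copies of the instance. Together they have at most $2^{17}\lambda n^{9/10}\le n$ tasks. Some risk exceeds $\varepsilon$ with probability at least $1-1/e>\beta$.

If $\beta<1/n$, let $\lambda=\lfloor\frac14\log_2(1/\beta)\rfloor$ and take one copy. It has at most $2^{11}n^{14/15}\le n$ tasks, and $\mathbb P[\rho_z>\varepsilon]\ge\sqrt\beta/(64n^{1/5})>\beta$.

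In both cases $\lambda=\Omega(\log(n/\beta))$, and no $m\le\lambda h/(8\varepsilon)$ is sufficient for all instances. ∎

**Hiding the Dependence.** In the preceding network, many tasks have identical durations, which a planner would notice. The next example cannot be recognized from any small set of durations.

**Theorem 2.** *For every sufficiently large $K=2^b$ there is a network with $n=\Theta(Kb^2)$ tasks, a task $z$ and tolerance $w=2b$ with the following property. For every $\varepsilon\in[1/K,1/4]$ there is a distribution such that*

1. *each duration is either constantly 1 or a fair coin with values 0 and 1;*
2. *any $k$ durations are independent, for some $k=\Omega(\log n/\log\log n)$;*
3. *$\mathbb P[\rho_z>\varepsilon]\ge1/2$ for every $m\le K/(16\varepsilon)=\Theta(n/(\varepsilon\log^2n))$.*

*Proof. The network.* We first build a rooted tree whose arcs carry labels from a set of size $K$. For a single label, the tree is one arc with that label. Otherwise, split the labels into equal halves $A_1,A_2$. From the root, draw a path carrying the labels of $A_2$ and attach the tree for $A_1$ at its end. Draw a second path with the halves exchanged. By induction, every root–leaf path carries each label once, and each label is last on one such path. Each label occurs $b+1$ times in the tree.

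Put $r=12w+4$ and $\Lambda=11w+3$, so that
$$r=\Lambda+w+1,\qquad \Lambda=\tfrac34r+2w. \tag{3}$$
Replace each tree arc by a *gadget* of two parallel chains. The *coin chain* has $r$ tasks with random durations in $\{0,1\}$, called *coins*. The *fixed chain* has $\Lambda$ tasks of duration 1. Both last tasks of a gadget precede both first tasks of each gadget directly below it. At a leaf, they precede a common final task $z$ of duration 1. Thus $n=K(b+1)(r+\Lambda)+1$. The *block* of label $a$ consists of the $\ell=r(b+1)$ coins in gadgets labelled $a$.

*The distribution.* Let $\upsilon$ be the uniform distribution on the coins. Let $\upsilon_a$ be $\upsilon$ conditioned on block $a$ being all ones, and let $\bar\upsilon=\frac1K\sum_a\upsilon_a$. Set $k=\lfloor b/\log_2(8\ell)\rfloor$, so that $(8\ell)^k\le K$ and $k=\Omega(\log n/\log\log n)$.

We cancel the low-order correlations of $\bar\upsilon$ by duality and hypercontractivity, following O'Donnell and Zhao [11]. Write a polynomial of degree at most $k$ in the coins as $f=\sum_{|S|\le k}\hat f(S)\chi_S$, where $\chi_S(y)=\prod_{i\in S}(2y_i-1)$. Every such polynomial satisfies $\|f\|_2\le e^k\|f\|_1$ under $\upsilon$ [10, Theorem 9.22].

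For nonempty $S$, the mean $\mathbb E_{\bar\upsilon}\chi_S$ is $1/K$ if $S$ lies within one block and 0 otherwise. At most $K\ell^k$ nonempty sets of size at most $k$ lie within a block. By Cauchy–Schwarz and Parseval,
$$|\mathbb E_{\bar\upsilon}f-\mathbb E_\upsilon f|\le\sqrt{\ell^k/K}\;\|f\|_2\le\sqrt{(e^2\ell)^k/K}\;\|f\|_1\le\|f\|_1.$$
By the Hahn–Banach theorem, there is a function $g$ with $|g|\le1$ such that $\mathbb E_\upsilon[gf]=\mathbb E_{\bar\upsilon}f-\mathbb E_\upsilon f$ for all these $f$. In particular, $\mathbb E_\upsilon g=0$. Define
$$\mu=2\varepsilon\,\bar\upsilon+(1-2\varepsilon-2\varepsilon g)\,\upsilon.$$
The factor multiplying $\upsilon$ lies in $[0,1]$, so $\mu$ is a probability distribution. It agrees with $\upsilon$ on all polynomials of degree at most $k$, which proves claims 1 and 2.

View $\mu$ as a mixture. A scenario drawn from its component $\upsilon_a$ has *type* $a$, which happens with probability $2\varepsilon/K$ for each $a$. The remaining scenarios have no type.

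*A typical sample.* Call a scenario *regular* if, outside the block of its type (if any), every $x$ consecutive coins of a chain sum to at most $3x/4+w$, for all $x\ge1$. Under $\upsilon$, Hoeffding's inequality bounds the failure probability for one interval by $\exp(-2(x/4+w)^2/x)\le e^{-2w}$. There are at most $nr$ intervals, and $m\le K^2$. So some sampled scenario is irregular with probability at most $2mnr\,e^{-2w}=O(b^3/K)$, which is below $1/4$ for large $K$.

Let $Z$ be the number of types seen in the sample. Since $\mathbb EZ\le2\varepsilon m\le K/8$, we have $\mathbb P[Z\ge K/2]\le1/4$. Hence, with probability at least $1/2$, all sampled scenarios are regular and $Z<K/2$. Assume this from now on.

*The release-time of $z$.* We claim that
$$t_z\le K\Lambda+Z. \tag{4}$$
A route to $z$ meets at most $K$ gadgets, with distinct labels, and uses one chain in each. We bound the duration it collects in each gadget, charging some segments to that gadget.

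- On a fixed chain, it collects at most $\Lambda$.
- Suppose it uses the coin chain, and a segment meeting this chain has a scenario whose type is the gadget's label. Call the gadget *hit*. The route collects at most $r=\Lambda+w+1$. Charge one such segment.
- Otherwise, let $c$ segments meet the coin chain. By regularity and (3), the route collects at most $\frac34r+cw=\Lambda+(c-2)w$. Charge the $\max\{c-2,0\}$ segments other than the first and last. They lie entirely within this chain.

No segment is charged twice. Those charged to hit gadgets have distinct types, and the other charged segments each meet only one gadget. The penalty of $w$ per segment therefore pays for all the multiples of $w$ above. At most $Z$ gadgets are hit, so Lemma 1 gives (4).

*The risk of $z$.* Let $y$ have an unseen type $a$. Follow the root–leaf path on which $a$ is last. Use the coin chain in the last gadget and in the $Z$ gadgets with seen labels, and the fixed chain elsewhere. Cut after each of those $Z$ gadgets, and assign the segment ending there a sampled scenario of that type. This gives a route to the first task $i$ after the last cut. If $Z=0$, let $i$ be the first task of the path. By Lemma 1, (1) and (4),
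$$s_z(t,y)\ge t_i+L_{iz}(y)\ge K\Lambda+(Z+1)(w+1)-Zw>t_z+w.$$
More than $K/2$ types are unseen, so $\rho_z>\varepsilon$. ∎

## 4 Tight Bounds for Independent Durations

We first give two lower bounds, one from the range of the durations and one from the number of tasks. We then match their sum from above.

**The Range of the Durations.** On a chain, each additional bit in the durations can cost $\Omega(1/\varepsilon)$ scenarios.

**Lemma 5.** *For all integers $K\ge1$ and $w\ge0$, there is a chain of $K+1$ tasks with independent integer durations at most $(w+1)2^{K-1}$ such that $\mathbb P[\rho_{K+1}>\varepsilon]\ge1/2$ for every $m\le K/(16\varepsilon)$.*

*Proof.* Task $i\le K$ takes time $v_i=(w+1)2^{K-i}$ with probability $q=4\varepsilon/K$, and time 0 otherwise. Task $K+1$ takes time 0. Call $i\le K$ *seen* if its duration is nonzero somewhere in the sample. The expected number of seen tasks is at most $Kmq\le K/4$. So with probability at least $1/2$, more than $K/2$ tasks are unseen.

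Since $s_l(t,d^p)\le t_l+w$, formula (2) gives $t_{l+1}\le t_l+\max_pd_l^p$ on a chain. For unseen $i$, it follows that
$$t_{K+1}\le t_i+\sum_{l=i+1}^Kv_l=t_i+v_i-(w+1).$$
The last task is therefore late whenever an unseen task has nonzero duration. This has probability at least $1-e^{-qK/2}>\varepsilon$. ∎

**The Number of Tasks.** The second bound applies to other procedures as well. Let $t^*$ be the *fully robust* plan, obtained by applying (2) to the whole support of $\mu$. By Lemma 1, $t\le t^*$.

**Lemma 6.** *Let $w\ge0$, let $n$ be a multiple of 8, and let $G$ consist of $n/2$ disjoint arcs. Consider a possibly randomized procedure that learns about $\mu$ only from $m$ scenarios and returns release-times $\hat t\ge0$. Suppose that for all independent durations in $\{0,w+1\}$, with probability at least $1-\beta$, all risks under $\hat t$ are at most $\varepsilon$ and $\sum_j\hat t_j\le2\sum_jt_j^*$. Then*
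$$m\ge\frac1{3\varepsilon}\ln\frac n{24\beta}.$$

*Proof.* Put $u=n/8$ and choose $u$ of the $4u$ arcs uniformly at random to be *active*. The first task of an active arc takes time $w+1$ with probability $2\varepsilon$ and time 0 otherwise. All other durations are 0. Then $\sum_jt_j^*=u$. To succeed, the procedure must give release-time at least 1 to the second task of every active arc, and it can do so on at most $2u$ arcs.

Suppose the sample shows a nonzero duration on only $v<u$ arcs. Given the sample, the remaining active arcs form a uniformly random subset of the other $4u-v$. Success then has probability at most $(2u-v)/(4u-v)\le1/2$.

Each active arc goes unnoticed independently with probability $\gamma=(1-2\varepsilon)^m$. Hence $\beta\ge\frac12(1-e^{-\gamma u})$. Applying $1-2x\ge e^{-3x}$, valid on $[0,1/4]$, to both $\beta$ and $\varepsilon$ gives $e^{-3\varepsilon m}\le\gamma\le3\beta/u$. ∎

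**Reusing the Sample.** The usual counting argument [2] takes a union bound over all vectors $t$, which costs a factor $n$ in the sample size. We want to count only the possible values of the single number $t_j$. However, the set of scenarios in which $j$ is late also depends on the earlier release-times.

This dependence has a special form. The release-time $t_i$ is computed from tasks *before* $i$, and is then added to durations of tasks *from $i$ onward*. The next lemma shows that such dependence costs little. By *column* $i$ we mean $(d_i^1,\dots,d_i^m)$. All sets are assumed jointly measurable in the sample and in $y$.

**Lemma 7.** *Let $\mu$ be a product distribution. For $k=1,\dots,n$, let $B_k$ be a set of scenarios that is determined by columns $1,\dots,k-1$, and such that membership of $y$ in $B_k$ depends on $y$ only through $y_k,\dots,y_n$. Put $B=\bigcup_kB_k$. Then*
$$\mathbb P\big[d^1,\dots,d^m\notin B\ \text{ and }\ \mu(B)>\varepsilon\big]\le3n\,e^{-\varepsilon m/16}.$$

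*Proof.* Write $y^{p,k}=(d_1^p,\dots,d_{k-1}^p,y_k,\dots,y_n)$. With $A_{<k}=\bigcup_{i<k}A_i$, define recursively
$$N_k(y)=\#\{p:\ y^{p,k}\in A_{<k}\},\qquad A_k=\{y\in B_k:\ N_k(y)\le m/2\}.$$
So $A_k$ is the part of $B_k$ that is a new restriction for at least half of the sample. It has the same two dependence properties as $B_k$. Let $\sigma=\sum_k\mu(A_k)$. We show that $\sigma$ is small if the sample avoids $B$, and that $\mu(B)$ is unlikely to be much larger than $\sigma$.

*Step 1: bounding $\sigma$.* Put
$$a_{pk}=\mu\{y:\ y^{p,k}\notin A_{<k}\},\qquad a'_{pk}=\mu\{y:\ y^{p,k}\notin A_{<k+1}\},$$
the first for $k\le n+1$ and the second for $k\le n$. Since $y^{p,k}\in A_k$ exactly when $y\in A_k$,
$$\sum_p(a_{pk}-a'_{pk})=\int_{A_k}(m-N_k)\,d\mu\ge\frac m2\,\mu(A_k).$$
For $0\le a'\le a\le1$ we have $a'\le ae^{-(a-a')}$. Thus $\prod_pa'_{pk}\le e^{-m\mu(A_k)/2}\prod_pa_{pk}$.

Given columns $1,\dots,k-1$, the sets $A_1,\dots,A_k$ are fixed, and $a_{p,k+1}$ is a function of $d_k^p$ alone. Because $\mu$ is a product, these $m$ variables are conditionally independent with means $a'_{pk}$. Hence
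$$\exp\Big(\frac m2\sum_{i<k}\mu(A_i)\Big)\prod_pa_{pk},\qquad k=1,\dots,n+1,$$
is a nonnegative supermartingale starting at 1. If the sample avoids $B$, its final value is $e^{m\sigma/2}$. By Markov's inequality,
$$\mathbb P[d^1,\dots,d^m\notin B\text{ and }\sigma>\varepsilon/8]\le e^{-\varepsilon m/16}. \tag{5}$$

*Step 2: bounding $N_k$.* Fix $k$ and $y$. Let $\mu'$ be $\mu$ with coordinates $k,\dots,n$ frozen at $y_k,\dots,y_n$. Define
$$\nu_k(y)=\sum_{i<k}\mu'(A_i),\qquad c_{pl}=\sum_{i<l}\mu'\{x:\ x^{p,l}\in A_i\}\quad(l\le k).$$
Let $l<k$. Given columns $1,\dots,l-1$, the variables $c_{p,l+1}$ for $p=1,\dots,m$ are independent with means $c_{pl}+\mu'(A_l)$. Since $1+c+u\le(1+c)e^u$ for $c,u\ge0$,
$$\exp\Big(-m\sum_{i<l}\mu'(A_i)\Big)\prod_p(1+c_{pl}),\qquad l=1,\dots,k,$$
is a nonnegative supermartingale starting at 1. At $l=k$, the number $c_{pk}$ counts the sets $A_i$ with $i<k$ that contain $y^{p,k}$. Therefore $\mathbb E[2^{N_k(y)}e^{-m\nu_k(y)}]\le1$, and
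$$\mathbb P[N_k(y)>m/2\text{ and }\nu_k(y)\le1/4]\le2^{-m/2}e^{m/4}\le e^{-m/16}.$$
Let $X$ be the set of $y$ for which this event occurs for some $k$. Integrating over $y$ gives $\mathbb E[\mu(X)]\le ne^{-m/16}$, so
$$\mathbb P[\mu(X)>\varepsilon/2]\le(2n/\varepsilon)\,e^{-m/16}. \tag{6}$$

*Step 3: bounding $\mu(B)$.* Fix the sample. Let $f=\sum_i\mathbf 1_{A_i}$, and let $f_k(y)$ be the mean of $f$ with coordinates $k,\dots,n$ frozen at $y_k,\dots,y_n$. Under $\mu$, the sequence $f_n,f_{n-1},\dots,f_1$ is a nonnegative martingale with mean $\sigma$. Doob's maximal inequality gives $\mu\{\max_kf_k>1/4\}\le4\sigma$.

Take $y\in B_k\setminus X$. If $y\in A_k$, then $f_k(y)\ge1$. Otherwise $N_k(y)>m/2$, so $f_k(y)\ge\nu_k(y)>1/4$. Consequently,
$$\mu(B)\le4\sigma+\mu(X).$$
By (5) and (6), the probability in the lemma is at most $e^{-\varepsilon m/16}+(2n/\varepsilon)e^{-m/16}$.

We may assume $\theta=\varepsilon m/16\ge1$, as the claim is trivial otherwise. Then $ue^{-\theta u}$ is decreasing for $u\ge1$. Comparing $u=1/\varepsilon$ with $u=1$ gives $e^{-m/16}/\varepsilon\le e^{-\theta}$, which proves the bound. ∎

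**Theorem 3.** *For independent durations in $\{0,\dots,U\}$, any network with $n$ tasks and depth at most $h$, and any integer $w\ge0$,*
$$\mathbb P\big[\max_j\rho_j>\varepsilon\big]\le3n^2(hU+1)\,e^{-\varepsilon m/16}. \tag{7}$$
*If $n$ is sufficiently large and $U\le2^h$, then*
$$m_{\rm ind}=\Theta\Big(\frac{\log(nU/\beta)}{\varepsilon}\Big).$$

*Proof.* Fix a task $j$ and a number $x$. For $i\prec j$, put
$$B_i=\{y:\ t_i+L_{ij}(y)>x+w\}, \tag{8}$$
and let $B_i$ be empty for all other $i$. By (2), $t_i$ is determined by the columns before $i$. Also, $L_{ij}$ involves only coordinates from $i$ onward. So Lemma 7 applies. When $t_j=x$, the sample avoids $B$ and $\mu(B)=\rho_j$. Summing over $j$ and $x\in\{0,\dots,hU\}$ proves (7), and with it the upper bound on $m_{\rm ind}$.

For the lower bound take $w=0$. Lemma 5 with $K=\max\{1,\lfloor\log_2U\rfloor\}\le h$ gives $m_{\rm ind}=\Omega(\log(U)/\varepsilon)$. Since $t\le t^*$, Lemma 6 on $8\lfloor n/8\rfloor$ tasks gives $m_{\rm ind}=\Omega(\log(n/\beta)/\varepsilon)$. ∎

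In particular, making the coins of Theorem 2 fully independent reduces the required sample size to $O(\log(n/\beta)/\varepsilon)$. This change leaves the joint law of any $k$ durations as it was.

**Continuous Durations.** The example in [9] has uniformly distributed durations. The upper bound extends to such distributions.

**Corollary 1.** *Let the durations be independent with values in $[0,U]$, each either constant or with density at most $\phi$. For any real $w\ge0$, a sample of size $O\big(\varepsilon^{-1}\log\frac{n(1+U\phi)}{\varepsilon\beta}\big)$ is sufficient.*

*Proof.* Put $\eta=\varepsilon/(2n\phi)$. Apply Lemma 7 with $\varepsilon/2$ to the sets (8), for all $j$ and all multiples $x$ of $\eta$ in $[0,hU+\eta]$. The sample avoids $B$ whenever $x\ge t_j$. So for the stated sample size, with probability at least $1-\beta$, every $j$ satisfies $\mu\{y:s_j(t,y)>t_j+w+\eta\}\le\varepsilon/2$.

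Now fix the sample. If $j$ is late in $y$, a path attaining (1) contains a task $a\prec j$ of non-constant duration, since otherwise $j$ would be late in the sample too. The maximum in (1) over paths through $a$ equals $y_a$ plus a function of the other durations. It lies in $(t_j+w,\,t_j+w+\eta]$ with probability at most $\phi\eta$. Summing over $a$ adds at most $\varepsilon/2$ to the risk. ∎

## 5 Conclusion

In the parameter ranges of Theorems 1 and 3, we have determined up to constant factors how many scenarios the release-times of [9] need for each task to be reliable. With dependent durations, the worst-case sample size grows as depth times $\log(n/\beta)$. With independent durations, it is logarithmic in the number of tasks and in the range of the durations. The dynamic program then produces a reliable plan in time $O(n\delta\log(nU/\beta)/\varepsilon)$. For independent durations with $U$ polynomial in $n$, no procedure covered by Lemma 6 needs fewer scenarios in the worst case by more than a constant factor. Theorem 2 shows that vanishing correlations, even of order $\log n/\log\log n$, do not justify using the smaller sample.

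**Future Work.** The lower bounds of Sect. 3 apply to sample-optimal release-times. We do not know whether a different use of the sample can avoid the factor $h$ while keeping the plan below $t^*$. The exact order also remains open outside the ranges of Theorems 1 and 3. Finally, $m_{\rm dep}$ and $m_{\rm ind}$ take the worst case over $w$. Lemmas 4–6 allow any integer tolerance at the price of longer durations, but the precise dependence on $w$ for fixed $U$ is still to be found.
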